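# The rearrangement test for monotonicity of quantile curves: exact range of the Gaussian limit and a sharp correction of the bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birke, Neumeyer and Volgushev test monotonicity of a quantile curve in a location-scale model by means of residuals from a rearranged estimator. They prove a Gaussian limit and its bootstrap version for curves with derivative bounded away from zero. We determine how far these results extend, under smoothness and bandwidth conditions of the same kind as theirs. Both limit theorems hold if and only if the longest interval on which the curve rises by at most $(nh)^{-1/2}$ has length $o(h^{1/2})$, where $h$ is the bandwidth. Beyond this range the test can fail completely. With local polynomials of degree $p$, it rejects the strictly increasing curve $(x-1/2)^{2p+1}$ with probability tending to one. For levels below $1/2$ and curves with almost everywhere positive derivative, multiplying the bootstrap critical value by any constant above $1+\sqrt2$ restores the asymptotic level, and no constant below $1+\sqrt2$ does. This threshold does not depend on the design, scale, errors or kernel. It extends to curves with flat pieces if the design is uniform and the scale constant, whereas for such curves no constant serves all models. Finally, for a fixed curve, some nondecreasing estimator retains the Gaussian limit if and only if the curve is strictly increasing.

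## 1 Introduction

Many conditional quantile curves are believed to be monotone. A simple way to impose this shape is to sort the values of an unconstrained estimator [see Dette et al. (2006) and Chernozhukov et al. (2009)]. The same operation suggests a test, because residuals from the sorted curve should look like errors only if the true curve is monotone. Birke and Neumeyer (2013) developed such tests for mean regression. Birke, Neumeyer and Volgushev (2017), henceforth BNV, constructed one for quantile location-scale models from the independence process of covariates and residuals. Its critical value is obtained by resampling around the sorted curve.

Theorems 4.1 and 4.3 of BNV justify this test for quantile curves $q$ with $\inf q'>0$. For such curves sorting has asymptotically no effect. The curves at which it does have an effect lie on the boundary of the null hypothesis, and they determine the size of the test. In their simulation section BNV anticipate that flat curves will be rejected in large samples, but they do not analyse this case.

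The present paper has two aims. The first is to find the exact range of the two limit theorems. Sorting adds a deterministic drift to the residual process, and we identify this drift for every smooth nondecreasing curve. This gives a necessary and sufficient condition for the Gaussian limit. The condition always holds for $(x-1/2)^3$, and it always fails for $(x-1/2)^5$ when local quadratic estimators are used. Another monotone estimator extends the limit theorems to all smooth strictly increasing curves, and no monotone estimator can go further.

The second aim is to measure the failure of the bootstrap, which reproduces only part of the drift. If $q'>0$ almost everywhere, or if design density and scale are constant, it reproduces at least the fraction $\sqrt2-1$, and this fraction is sharp. Under either condition, $1+\sqrt2$ is therefore the threshold for factors that repair the critical value at levels below $1/2$. An example shows that no universal factor exists when both conditions are dropped.

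The closest earlier work is Dette et al. (2026). They derive limit distributions for a rearranged histogram under the uniform density and for rearranged copula estimators under independence. Their centering by a normal quantile function corresponds to our drift for a constant curve and constant noise level. Jankowski and Wellner (2009) treat flat parts of discrete distributions, while the pointwise theory of Anevski and Fougères (2019) excludes flat regions. Here the target may have any degree of flatness, the noise is heteroscedastic, and the bootstrap requires the analysis of two successive rearrangements.

Flat parts are known to disturb other monotonicity tests [Hall and Heckman (2000)], and tests of a different type are designed to cope with them [Chetverikov (2019), Lee et al. (2015)]. Inconsistency of the bootstrap for nondifferentiable functionals is also well known [Dümbgen (1993), Fang and Santos (2019)]. That theory concerns estimators with a tight limit process, which curve estimators do not have. To our knowledge neither the exact flatness condition nor the constant $1+\sqrt2$ has been obtained before.

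Section 2 describes the test and the assumptions. Section 3 treats the residual process, Section 4 treats the level of the bootstrap test, and Section 5 concludes. The proofs are in three appendices and do not rely on the technical lemmas of BNV.

## 2 The model, the test and assumptions

Fix $\tau\in(0,1)$. We observe i.i.d. pairs $(X_i,Y_i)$ with
$$Y_i=q(X_i)+s(X_i)\varepsilon_i,\qquad i=1,\dots,n.$$
The error $\varepsilon_i$ is independent of $X_i$, and its distribution function satisfies $F(0)=\tau$ and $F(1)-F(-1)=1/2$. The null hypothesis is that the $\tau$-quantile curve $q$ is nondecreasing.

We recall the procedure of BNV. It uses positive deterministic bandwidths $h=h_n$, $d=d_n$, $b_n$ and $a_n$. Put $I_j=[jh,1-jh]$, and let $n_j$ be the number of covariates in $I_j$. Let $W_i(x)$ be the local polynomial weights of degree $p\ge2$ with kernel $K$ and bandwidth $h$. For a function $H$ on $\mathbb R$ define the inversion functional of Dette and Volgushev (2008),
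$$Q_{G,\tau}(H)=G^{-1}\Big(\iint 1\{H(y)\le\tau+b_nv\}\,dG(y)\,\kappa(v)\,dv\Big).$$
The estimators of location and scale are
$$\hat q(x)=Q_{G,\tau}\Big(\sum_iW_i(x)\,\Omega\Big(\frac{\cdot-Y_i}{d}\Big)\Big),\qquad x\in I_1,$$
$$\hat s(x)=Q_{G_s,1/2}\Big(\sum_iW_i(x)\,1\{|Y_i-\hat q(X_i)|\le\cdot\}\Big),\qquad x\in I_2.$$

Let $\hat F$ be the empirical distribution function of the residuals $(Y_i-\hat q(X_i))/\hat s(X_i)$ with $X_i\in I_2$. For a curve $g$ put
$$S_n[g](t,y)=\frac{\sqrt n}{n_2}\sum_{2h<X_i\le t}\Big(1\{Y_i\le g(X_i)+y\hat s(X_i)\}-\hat F(y)\Big),\qquad t\in I_2,\ y\in\mathbb R,$$
and $S_n[g](t,y)=0$ for the other $t\in[0,1]$. Let $\Gamma g$ denote the increasing rearrangement of $g$ on its interval of definition, that is, the nondecreasing function with the same distribution under Lebesgue measure. With $\|\cdot\|$ the supremum norm, define
$$\hat q_I=\Gamma\hat q,\qquad S_n=S_n[\hat q],\qquad S_{n,I}=S_n[\hat q_I],\qquad K_n=\|S_{n,I}\|.$$

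Bootstrap errors $\varepsilon_i^*$ are drawn independently from the convolution $\tilde F$ of $\hat F$ with $N(0,a_n^2)$. The bootstrap responses are
$$Y_i^*=\hat q_I(X_i)+\hat s(X_i)\varepsilon_i^*,\qquad X_i\in I_2.$$
From them $\hat q^*$, $\hat s^*$, $S_n^*$, $S^*_{n,I}$ and $K_n^*$ are computed as above, with $I_3,I_4$ in place of $I_1,I_2$. The test rejects if $K_n>k_n^*$, where $k_n^*$ is the conditional $(1-\alpha)$-quantile of $K_n^*$ and $\alpha\in(0,1)$.

The following assumptions are in force throughout.

**(K)** $K$ and $\kappa$ are symmetric probability densities with support $[-1,1]$, and $K\in C^2(\mathbb R)$. We have $\Omega(y)=\int_{-\infty}^y\omega$ for a bounded kernel $\omega$ of order $p_\omega$ with support $[-1,1]$. The distribution functions $G,G_s$ are in $C^2(\mathbb R)$ and have positive derivatives.

**(A1)** The covariates take values in $[0,1]$ and have a positive Lipschitz density $f_X$ there. Their distribution function is $F_X$.

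**(A2)** For an integer $m\ge3$, $s\in C^m[0,1]$ is positive and $F\in C^m(\mathbb R)$. The density $f=F'$ is positive, and $(1+|y|)f(y)$ and $(1+y^2)|f'(y)|$ are bounded.

**(A3)** The curve $q\in C^m[0,1]$ is nondecreasing. Unless it is called fixed, it may depend on $n$, provided its $C^m$-norm stays bounded.

**(BW)** $nh^5/\log n\to\infty$ and $h^{(p+1)\wedge m}+d^{\,p_\omega\wedge m}+b_n^2+a_n^2=o(n^{-1/2})$.

To describe the limit, put $f_\pm=f(1)\pm f(-1)$ and
$$\gamma(e,y)=1\{e\le y\}-F(y)-\frac{f(y)}{f(0)}\Big(1-\frac{yf_-}{f_+}\Big)\big(1\{e\le0\}-\tau\big)-\frac{yf(y)}{f_+}\Big(1\{|e|\le1\}-\frac12\Big).$$
The Gaussian process $S$ of BNV is the weak limit in $\ell^\infty([0,1]\times\mathbb R)$ of
$$\mathbb S_n(t,y)=\frac1{\sqrt n}\sum_{i=1}^n\gamma(\varepsilon_i,y)\big(1\{X_i\le t\}-F_X(t)\big).$$
Since $\gamma(\cdot,0)=0$, both $\mathbb S_n$ and $S$ vanish at $y=0$. Define $\mathbb S_n^*$ in the same way from the variables $F^{-1}(\tilde F(\varepsilon_i^*))$. Given the covariates, it has the law of $\mathbb S_n$ and is independent of the responses.

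**Remark 2.1** Condition (BW) follows from the bandwidth conditions of BNV, and their moment condition is not needed. With normal errors and tuning parameters chosen according to their rules, the counterexamples below satisfy all their assumptions except $\inf q'>0$. ■

## 3 The residual process at flat quantile curves

The asymptotic standard deviation of $\hat q(x)$ is
$$\sigma_n(x)=\frac{s(x)}{f(0)}\Big(\frac{\tau(1-\tau)\int\bar K^2}{nhf_X(x)}\Big)^{1/2},$$
where $\bar K$ is the equivalent kernel of the local polynomial fit. We measure the flatness of $q$ at this noise level by
$$\ell_n=\max\{x_2-x_1:\ q(x_2)-q(x_1)\le(nh)^{-1/2}\},\qquad\lambda_n=\ell_n/\sqrt h .$$

Let $V$ be uniform on $[0,1]$ and $N$ an independent standard normal variable. For an integrable function $g$, let $Tg$ be the quantile function of $g(V)+\sigma_n(V)N$. Thus $T$ adds noise and then sorts. With $w=f_X/s$, define
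$$\Delta_n(t)=\sqrt n\int_0^t(q-Tq)\,w,\qquad\Delta_n^*(t)=\sqrt n\int_0^t(Tq-T^2q)\,w .$$
Both functions are deterministic.

**Theorem 3.1** *Under (K), (A1)–(A3) and (BW),*
$$S_{n,I}(t,y)=\mathbb S_n(t,y)-f(y)\Delta_n(t)+o_P(1+\lambda_n),$$
$$S^*_{n,I}(t,y)=\mathbb S^*_n(t,y)-f(y)\Delta^*_n(t)+o_P(1+\lambda_n),$$
*uniformly on $I_2\times\mathbb R$ and $I_4\times\mathbb R$, respectively. Moreover $\|\Delta_n\|\asymp\|\Delta_n^*\|\asymp\lambda_n$.*

**Corollary 3.2** *Under the same assumptions the following are equivalent.*

*(i) $\lambda_n\to0$.*

*(ii) $S_{n,I}$ converges weakly to $S$.*

*(iii) Conditionally on the sample, $S_{n,I}^*$ converges weakly to $S$ in probability.*

*If they hold, then $P(K_n>k_n^*)\to\alpha$.*

Appendix B contains the proofs for this section.

**Remark 3.3** For $q(x)=(x-1/2)^k$ with odd $k$ we have $\ell_n\asymp(nh)^{-1/(2k)}$, so that
$$\lambda_n\asymp(nh^{k+1})^{-1/(2k)}.\tag{3.1}$$
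By (BW), $\lambda_n\to0$ for $k\le3$ and $\lambda_n\to\infty$ for $k\ge2p+1$, whichever admissible bandwidth is used.

Model 4 of BNV has $q(x)=1+x-\beta e^{-50(x-1/2)^2}$ with $\beta\ge0$, and $\min q'=1-10\beta e^{-1/2}$. At the critical value $\beta=e^{1/2}/10$ the flat point is cubic. Hence the test keeps its asymptotic level at every monotone member of that family. This includes $\beta=0.15$, for which BNV expected eventual rejection. ■

One may ask whether another monotone estimator does better. Let $\Pi g$ be the isotonic $L^2$-projection of $g$, that is, the slope of the greatest convex minorant of its primitive.

**Theorem 3.4** *Assume (K), (A1)–(A3) and (BW), with $q$ fixed.*

*(a) If $q$ is constant on some interval, there is no sequence of nondecreasing estimators $\tilde q$ for which $S_n[\tilde q]$ converges weakly to $S$.*

*(b) If $q$ is strictly increasing, statements (ii) and (iii) of Corollary 3.2 hold when $\Gamma$ is replaced by $\Pi$ throughout the procedure.*

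## 4 The level of the bootstrap test and its sharp correction

The mechanism is easiest to see when $q=0$ and $\sigma_n$ is constant. Then $Tq=\sigma_n\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. The bootstrap adds fresh noise to this sorted noise, so $T^2q=\sqrt2\sigma_n\Phi^{-1}$. Consequently
$$\Delta_n^*=(\sqrt2-1)\Delta_n .\tag{4.1}$$
Strictly increasing polynomials come arbitrarily close to this ratio in every model.

**Theorem 4.1** *Assume (K), (A1)–(A3) and (BW).*

*(a) Let $q(x)=(x-1/2)^k$ with $k$ odd and $nh^{k+1}\to0$. The latter condition holds automatically for $k\ge2p+1$. Then*
$$\frac{K_n}{k_n^*}\ \xrightarrow{P}\ \frac1{2^{(k+1)/(2k)}-1}>1 .$$
*In particular, the test rejects with probability tending to one. The limit increases to $1+\sqrt2$ as $k\to\infty$.*

*(b) If $q$, $s$ and $f_X$ are constant, then $K_n/k_n^*\to1+\sqrt2$ in probability.*

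*(c) Let $s$ and $f_X$ be constant, and let $h=h_0n^{-\beta}$ with constants $h_0,\beta>0$. For every fixed $q$ with $(\lambda_n)$ unbounded, $\limsup_nP(K_n>k_n^*)=1$.*

The next theorem shows that these examples are the worst possible under either of two conditions.

**(F1)** $\lim_{\eta\downarrow0}\limsup_n\operatorname{Leb}\{x:q'(x)\le\eta\}=0$. For fixed $q$ this means that $q'>0$ almost everywhere.

**(F2)** The functions $s$ and $f_X$ are constant.

Let $\mu_n^*$ be the conditional median of $\|S^*_{n,I}-S_n^*\|$. It can be computed from the same bootstrap samples as $k_n^*$.

**Theorem 4.2** *Assume (K), (A1)–(A3), (BW), and either (F1) or (F2). For $\alpha<1/2$ and every $c>1+\sqrt2$,*
$$\limsup_nP(K_n>c\,k_n^*)\le\alpha\qquad\text{and}\qquad\limsup_nP\big(K_n>k_n^*+(c-1)\mu_n^*\big)\le\alpha .$$
*The second probability tends to $\alpha$ if $\lambda_n\to0$.*

*Conversely, for every $c<1+\sqrt2$ there is a strictly increasing polynomial $q$ at which both probabilities tend to one, for all admissible $s$, $f_X$, $F$ and bandwidths.*

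The second test thus leaves the asymptotic level unchanged on the curves covered by BNV. Since $q$ may depend on $n$, both bounds hold under (F2) uniformly over the nondecreasing curves in any $C^m$-ball.

Conditions (F1) and (F2) cannot both be omitted.

**Theorem 4.3** *For every $c<\infty$ there are a positive scale function $s$ and a positive design density $f_X$, both in $C^\infty[0,1]$, with the following property. If $q$ is constant and (K), (A2) and (BW) hold, both probabilities in Theorem 4.2 tend to one.*

See Appendix C for the proofs.

**Remark 4.4** The divergence of $\lambda_n$ can be slow. For $p=3$ and $h\asymp n^{-1/7}$, the orders used in the simulations of BNV, it is $n^{1/14}$ for a constant curve and $n^{1/98}$ for $(x-1/2)^7$. Our statements are asymptotic and do not quantify the distortion at a given sample size. ■

## 5 Conclusion

Under the assumptions of Section 2, the condition $\inf q'>0$ in the limit theorems of BNV can be weakened to $\lambda_n\to0$ and no further. For fixed curves, changing the monotone estimator extends the Gaussian limit exactly to the strictly increasing ones. Under (F1) or (F2) and for $\alpha<1/2$, the original test is repaired by every factor above $1+\sqrt2$ and by none below it. We have not settled the level at the factor $1+\sqrt2$ itself, nor treated data-driven bandwidths.

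## Appendix A. Expansions of estimators and residual processes

The bootstrap resamples around $\hat q_I$, which is not smooth when $q$ is flat. We therefore prove one expansion that covers the original and the bootstrap sample together.

Throughout, $C$ denotes constants independent of $n$, $J$ denotes an interval of length $|J|$, and $\ll$ means "is of smaller order than". Put
$$r=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad\delta=n^{-1/2}h^{-3/4}.$$
By (BW), $h$ and $d$ are bounded by a negative power of $n$, and
$$r\ll(\log n/n)^{2/5}\ll h^2,\qquad r\log n\ll\delta\ll n^{-1/4}\ll h,\qquad h\delta\ll n^{-1/2}.\tag{A.1}$$

**The design.** By Bernstein's inequality and the Borel–Cantelli lemma, the empirical measure $\hat P$ of the covariates almost surely satisfies
$$\Big|\hat P(J)-\int_Jf_X\Big|\le C\Big(\frac{|J|\log n}n\Big)^{1/2}+\frac{C\log n}n\tag{A.2}$$
for all $J$ and all large $n$. We condition on such a design sequence. Unconditional statements follow by dominated convergence.

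On $I_1$, the normalized moment matrix of the local polynomial fit equals $f_X(x)(\int u^{j+k}K(u)\,du)_{j,k}+O(h)$ and has Lipschitz constant $C/h$. Hence $W_i(x)=\mathcal K_x(X_i)/(nh)$, where $\mathcal K_x$ vanishes outside $[x-h,x+h]$ and
$$\mathcal K_x(u)=\frac{\bar K((u-x)/h)}{f_X(x)}+O(h),\qquad \mathrm{TV}(\mathcal K_x)\le C,\qquad\mathrm{TV}(\mathcal K_x-\mathcal K_{x'})\le\frac{C|x-x'|}h.\tag{A.3}$$
Here TV is total variation. Since $\int\bar K=1$, for $J\subset I_1$ we obtain
$$n\int_JW_i(x)f_X(x)\,dx=1\{X_i\in J\}+O(h),\tag{A.4}$$
except for the $O(nh)$ indices with $X_i$ within $h$ of an endpoint of $J$. For those indices the left side is $O(1)$. We write $Au(x)=\sum_iW_i(x)u(X_i)$. Because $A$ reproduces polynomials of degree $p$, we have $Au-u=o(n^{-1/2})$ on bounded subsets of $C^m$.

**Tame functions.** Call a sequence of random functions $u$ on an interval *tame* if
$$\|u\|=O_P(r),\qquad\sup_{|x-x'|\le\delta}|u(x)-u(x')|=o_P(n^{-1/2}).$$
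For a family of functions these bounds are meant uniformly. Tameness is preserved by sums, by multiplication with bounded Lipschitz functions, and by uniform perturbations of order $o_P(n^{-1/2})$.

**Lemma A.1** *Let $u$ be defined on $I_j$.*

*(i) If $\|u\|=O_P(r)$, then $Au$ is tame on $I_{j+1}$.*

*(ii) If $u$ is tame, then $n^{-1}\sum_{X_i\in J}u(X_i)$ and $\int_J(Au)f_X$ both equal $\int_Juf_X+o_P(n^{-1/2})$, uniformly in $J\subset I_j$ and $J\subset I_{j+1}$, respectively.*

*(iii) If $u$ is tame, so are $\Gamma(q+u)-q$ and $\Pi(q+u)-q$.*

**Proof.** (i) By (A.3) the oscillation over a distance $\delta$ is $O_P(r\delta/h)=o_P(n^{-1/2})$.

(ii) Cut $J$ into $O(1/\delta)$ pieces of length at most $\delta$, and replace $u$ by a constant on each. By (A.2) the first error is $o_P(n^{-1/2})+O_P(r\{\log n/(n\delta)\}^{1/2})=o_P(n^{-1/2})$. By (A.4) the two expressions differ by $O_P(hr)$.

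(iii) Both operators preserve order, commute with adding constants, and fix $q$. They are thus contractions in the supremum norm. Interpolating $u$ linearly on a grid of mesh between $\delta/2$ and $\delta$, we may assume that $u$ has a Lipschitz constant $L$ with $L\delta=o_P(n^{-1/2})$.

Put $g=q+u$ and $\varrho=\|u\|+r$. Since $q'\ge0$,
$$|q'(x)^2-q'(x')^2|\le2\|q''\|\,|q(x)-q(x')|.$$
Fix an interior point $x$ and let $E=\{x'\in I_j:|q(x')-q(x)|\le3\varrho\}$. Almost everywhere on the interval $E$ we have $|g'-q'(x)|\le\eta:=L+(6\|q''\|\varrho)^{1/2}$.

If $q'(x)>\eta$, then $g$ increases on $E$. For $x'$ near $x$, the value $g(x')$ then exceeds all values of $g$ to the left of $x'$ and is below all values to the right. Hence $\Gamma g=\Pi g=g$ near $x$.

If $q'(x)\le\eta$, then $|g'|\le2\eta$ on $E$. Take $x_1<x_2$ near $x$ with $\Gamma g(x_1)<\Gamma g(x_2)$. The set $\{\Gamma g(x_1)<g<\Gamma g(x_2)\}$ lies in $E$ and has measure at most $x_2-x_1$. It contains an interval over which $g$ passes from one of these values to the other. Thus $\Gamma g(x_2)-\Gamma g(x_1)\le2\eta(x_2-x_1)$. The same bound holds for $\Pi g$, which is continuous and is locally constant wherever it differs from $g$.

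So $\Gamma g-q$ and $\Pi g-q$ have Lipschitz constant at most $C\eta$. Finally $\eta\delta=o_P(n^{-1/2})$, because $\sqrt r\ll h$. □

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put
$$\eta_i(g)=1\{U_i\le g(X_i)\}-\big(0\vee g(X_i)\wedge1\big).$$
Let $\mathcal G$ consist of the functions $F((y-q)/s)+c$ and $F(y/s)+c$ with $y,c\in\mathbb R$. It contains all constants.

**Lemma A.2** *Uniformly in $g,g'\in\mathcal G$, $x$ and $J$:*

*(i) $\sum_iW_i(x)\eta_i(g)=O_P(r)$, and $\sum_i(W_i(x)-W_i(x'))\eta_i(g)=o_P(n^{-1/2})$ for $|x-x'|\le\delta$.*

*(ii) $\sum_iW_i(x)(\eta_i(g)-\eta_i(g'))=o_P(n^{-1/2})$ if $\|g-g'\|\le Cn^{-1/4}$.*

*(iii) For a tame family of functions $u$, which may depend on the $U_i$, replacing $g$ by $g+u$ changes $\sum_iW_i(x)\eta_i(g)$ and $n^{-1}\sum_{X_i\in J}\eta_i(g)$ by $o_P(n^{-1/2})$.*

**Proof.** It suffices to consider $|c|\le1$. By monotonicity in $y$, the vectors $(g(X_i))_i$ are then covered by polynomially many brackets of width $1/n$. Intervals select $O(n^2)$ different sets of indices. Bernstein's inequality and a union bound show that, with probability tending to one,
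$$\Big|\frac1n\sum_{X_i\in J}\big(\eta_i(g)-\eta_i(g')\big)\Big|\le C\Big(\frac{(\|g-g'\|\wedge1)|J|\log n}{n}\Big)^{1/2}+\frac{C\log n}n\tag{A.5}$$
for all $J,g,g'$. Summation by parts with (A.3) gives (i) on taking $g'=0$. It also gives (ii), with the bound $O_P(rn^{-1/8}+r^2)=o_P(n^{-1/2})$.

For (iii), consider an interval of length at most $\delta$. On it $u$ lies between two constants of order $O_P(r)$ that differ by $o_P(n^{-1/2})$. By monotonicity of the indicators and (A.5), its contribution to $n^{-1}\sum(\eta_i(g+u)-\eta_i(g))$ is
$$O_P\big((r\delta\log n/n)^{1/2}+\log n/n\big)+o_P(\delta n^{-1/2})=o_P(\delta n^{-1/2}).$$
Adding $O(1/\delta)$ such terms proves the claim for averages. Adding $O(h/\delta)$ of them and summing by parts proves it for the weighted sums. □

Put $e_i=F^{-1}(U_i)$ and $g_y=F((y-q)/s)$, and define
$$\zeta_i(x)=\int\omega(v)\,\eta_i(g_{q(x)-dv})\,dv,\qquad Z(x)=\sum_iW_i(x)\zeta_i(x),\qquad\xi=-\frac{sZ}{f(0)} .$$
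The $\zeta_i$ are bounded, centered and independent, and
$$E\big(\zeta_i(x)-1\{e_i\le0\}+\tau\big)^2\le C(h+d)\qquad\text{if }|X_i-x|\le h.\tag{A.6}$$
By Lemma A.2(i) and (ii), $Z$ is tame. Moreover, uniformly in $J\subset I_1$,
$$\int_JZf_X=\frac1n\sum_{X_i\in J}\big(1\{e_i\le0\}-\tau\big)+o_P(n^{-1/2}).\tag{A.7}$$
Indeed, by (A.4) and (A.6) the difference is $n^{-1}$ times a sum of bounded independent centered variables with total variance $O(n(h+d))$. Bernstein's inequality on a grid of endpoints of mesh $1/n$ bounds it by $O_P(\{(h+d)\log n/n\}^{1/2})$.

The same arguments show that
$$Z_s(x)=\sum_iW_i(x)\big\{\eta_i\big(F(s(x)/s(\cdot))\big)-\eta_i\big(F(-s(x)/s(\cdot))\big)\big\}$$
is tame and satisfies (A.7) with summands $1\{|e_i|\le1\}-1/2$.

The functions $f(y)$ and $yf(y)$ vanish at $\pm\infty$, since $u\mapsto e^uf(\pm e^u)$ is integrable and has a bounded derivative. The limit theorem for the sequential empirical process [van der Vaart and Wellner (1996), Theorem 2.12.1] therefore applies to $n^{-1/2}\sum_i\gamma(e_i,y)1\{X_i\le t\}$. This process is asymptotically equicontinuous in $(t,F(y))$, and $\mathbb S_n$ converges weakly to $S$ given the design.

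**Proposition A.3** *Let $j\in\{0,2\}$ and $Y_i=\bar q(X_i)+\bar s(X_i)\bar F^{-1}(U_i)$ for $X_i\in I_j$. Suppose that $\bar q-q$ and $\bar s-s$ are tame. Suppose that $\bar F$ is a continuous, strictly increasing, possibly random distribution function, and that $\sqrt n(\bar F-F)$ is bounded in probability and asymptotically equicontinuous in $F(y)$. Compute $\hat q$ on $I_{j+1}$, and $\hat s$, $\hat F$, $S_n[\cdot]$ on $I_{j+2}$. Then $\hat q-q$ and $\hat s-s$ are tame. There are $c_1,c_2=O_P(n^{-1/2})$, both zero if $\bar F=F$, such that uniformly*
$$\hat q=q+A(\bar q-q)+\xi+c_1s+o_P(n^{-1/2}),\tag{A.8}$$
$$\hat F(y)=\bar F(y)+f(y)(c_1+c_2y)+\frac1n\sum_i\gamma(e_i,y)+o_P(n^{-1/2}).\tag{A.9}$$
*For every tame $u$, uniformly on $I_{j+2}\times\mathbb R$ and with $\mathbb S_n$ formed from the $e_i$,*
$$S_n[\hat q+u](t,y)=\mathbb S_n(t,y)+\sqrt nf(y)\int_{(j+2)h}^tuw+o_P(1).\tag{A.10}$$

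**Proof.** By (A2) and the equicontinuity assumption, uniformly in $z\in\mathbb R$ and $u_1,u_2=O_P(r)$,
$$\bar F(z+u_1+u_2z)=\bar F(z)+f(z)(u_1+u_2z)+o_P(n^{-1/2}).\tag{A.11}$$

*Step 1: inversion.* Let $H(y)=g_y(x)$ with $y_0=q(x)$, or $H(y)=P(s(x)|\varepsilon_1|\le y)$ with $y_0=s(x)$. Suppose that, uniformly in $x$, the difference $\hat H-H$ is

- $o_P(1)$ on $\mathbb R$,
- $O_P(r)$ on compact sets,
- $B(x)+o_P(n^{-1/2})$ for $|y-y_0|\le n^{-1/4}$.

Since $b_n+r\ll n^{-1/4}$, for $|v|\le1$ the set $\{\hat H\le H(y_0)+b_nv\}$ lies between two half-lines with endpoints $y_0+(b_nv-B(x))/H'(y_0)+o_P(n^{-1/2})$. Expand $G$ or $G_s$ and its inverse to first order, and use the symmetry of $\kappa$. The inversion functional of $\hat H$ then equals
$$y_0-B(x)/H'(y_0)+o_P(n^{-1/2}).$$

*Step 2: location.* We have $1\{Y_i\le y\}=1\{U_i\le\bar g_y(X_i)\}$ with $\bar g_y=\bar F((y-\bar q)/\bar s)$. The family $\bar g_y-g_y$, $y\in\mathbb R$, is tame by (A.11) and (A2). By Lemma A.2(iii), the function inverted in the definition of $\hat q(x)$ is
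$$\hat H(y)=\int\omega(v)\sum_iW_i(x)\big\{\eta_i(g_{y-dv})+\bar g_{y-dv}(X_i)\big\}\,dv+o_P(n^{-1/2}).$$
The first part is $O_P(r)$. For $|y-q(x)|\le n^{-1/4}$ it equals $Z(x)+o_P(n^{-1/2})$, by Lemma A.2(ii).

The second part is $H(y)+O_P(r+h+d)$ on $\mathbb R$. For $y$ in a compact set, replace $\bar F$ by $F$ at a cost $O_P(n^{-1/2})$, and integrate over $v$ at a cost $O_P(d^{\,p_\omega\wedge m})$. Then expand in $\bar q-q$ and $\bar s-s$, and use $Ag_y-g_y=o(n^{-1/2})$. The result is $H(y)+O_P(r)$. For $|y-q(x)|\le n^{-1/4}$ we have $y-q(X_i)=O(h)$ whenever $W_i(x)\ne0$, and the same steps give
$$H(y)+\bar F(0)-\tau-\frac{f(0)}{s(x)}A(\bar q-q)(x)+o_P(n^{-1/2}).$$

Step 1 now yields (A.8) with $c_1=(\tau-\bar F(0))/f(0)$. In particular $\rho=(\hat q-\bar q)/s$ is tame. Note that $(Au)/s=A(u/s)+O_P(hr)$ for tame $u$. Lemma A.1(ii) and (A.7) thus give
$$\int_J\rho f_X=-\frac1{nf(0)}\sum_{X_i\in J}\big(1\{e_i\le0\}-\tau\big)+c_1\hat P(J)+o_P(n^{-1/2}).\tag{A.12}$$

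*Step 3: scale.* Put $\pi=(\bar s-s)/s$. By (A.11), $Y_i-\hat q(X_i)\le y$ holds exactly when $U_i$ is at most the value at $X_i$ of
$$\bar F(z)+f(z)(\rho-z\pi)+o_P(n^{-1/2}),\qquad z=y/s .$$
This is a tame perturbation of $F(y/s)$. Apply Lemma A.2 at $y$ and $-y$, treating the strict inequality at $-y$ by a shift of size $1/n$. As in Step 2, the hypotheses of Step 1 hold, now with
$$B=Z_s+\bar F(1)-\bar F(-1)-\tfrac12+f_-A\rho-f_+A\pi,\qquad H'(y_0)=f_+/s(x).$$
Hence $\chi=(\hat s-\bar s)/s=-B/f_+-\pi+o_P(n^{-1/2})$ is tame. For some $c_3=O_P(n^{-1/2})$, which is zero if $\bar F=F$,
$$\int_J\chi f_X=-\frac1{nf_+}\sum_{X_i\in J}\Big(1\{|e_i|\le1\}-\frac12\Big)-\frac{f_-}{f_+}\int_J\rho f_X+c_3\hat P(J)+o_P(n^{-1/2}).\tag{A.13}$$

*Step 4: residuals.* By (A.11), the threshold for $U_i$ in the event $Y_i\le(\hat q+u+y\hat s)(X_i)$ is
$$\bar F(y)+f(y)(\rho+u/s+y\chi)(X_i)+o_P(n^{-1/2}).$$
This is a tame perturbation of the constant $F(y)$. Lemmas A.2(iii) and A.1(ii), together with (A.12) and (A.13), give
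$$\begin{aligned}\frac1n\sum_{X_i\in J}1\{Y_i\le(\hat q+u+y\hat s)(X_i)\}={}&\frac1n\sum_{X_i\in J}\gamma(e_i,y)+f(y)\int_Juw\\&+\hat P(J)\big\{\bar F(y)+f(y)(c_1+c_2y)\big\}+o_P(n^{-1/2}),\end{aligned}$$
where $c_2=c_3-c_1f_-/f_+$. Taking $u=0$ and $J=I_{j+2}$ proves (A.9). In $S_n[\hat q+u]$ the term in braces cancels, and $n/n_{j+2}=1+O(h)$. This proves (A.10). □

The proposition applies to the original sample with $j=0$ and $(\bar q,\bar s,\bar F)=(q,s,F)$. It follows that $\hat s-s$ is tame, and so are $\Gamma\hat q-q$ and $\Pi\hat q-q$ by Lemma A.1(iii). By (A.9), $\sqrt n(\hat F-F)$ is bounded in probability and asymptotically equicontinuous. The same holds for $\sqrt n(\tilde F-F)$, since $a_n\to0$ and smoothing changes $F$ by $O(a_n^2)$.

The proposition therefore also applies to the bootstrap sample, with $j=2$, $(\bar q,\bar s,\bar F)=(\hat q_I,\hat s,\tilde F)$ and $U_i=\tilde F(\varepsilon_i^*)$. The same is true with $\Pi\hat q$ in place of $\hat q_I$.

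## Appendix B. Proofs for Section 3

Put $\nu=(nh)^{-1/2}$, $\bar r=\nu\log n$ and $\Lambda=\ell_n+\sqrt h$, so that $\sqrt n\,\nu\Lambda=1+\lambda_n$. Choose $C_1\ge1$ with $\sigma_n\le C_1\nu$, and let
$$J_t=\{x\in[0,1]:|q(x)-q(t)|\le5C_1\bar r\}.$$
By the definition of $\ell_n$, $|J_t|\le C\Lambda\log n$.

Let $N^\circ=N1\{|N|\le\log n\}$, and let $q_1$ be the quantile function of $q(V)+\sigma_n(V)N^\circ$. The $L^1$-distance of two quantile functions is at most that of the underlying random variables. Hence
$$\|q_1-q\|\le C_1\bar r,\qquad\int_0^1|q_1-Tq|+\int_0^1|Tq_1-T^2q|=O(n^{-2}).\tag{B.1}$$

We use a standard conjugacy [Ogryczak and Ruszczyński (2002)]. If $\Xi$ is integrable with quantile function $Q$, then $t\mapsto\int_0^tQ$ and $z\mapsto E(z-\Xi)_+$ are convex conjugates. In particular
$$\int_0^tQ=\sup_z\{zt-E(z-\Xi)_+\},\tag{B.2}$$
and for $0<t<1$ the supremum is attained at $z=Q(t)$.

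Let $\epsilon_t(x)=1$ for $x\le t$ and $\epsilon_t(x)=-1$ for $x>t$. For a function or constant $\varsigma\ge0$ define
$$D_t(g,\varsigma)=\inf_z\int_0^1E\big(\epsilon_t(x)(g(x)-z)+\varsigma(x)N\big)_+\,dx .\tag{B.3}$$
By (B.2), this equals $\int_0^t(g-Q)$, where $Q$ is the quantile function of $g(V)+\varsigma(V)N$. In particular $D_t(g,\sigma_n)=\int_0^t(g-Tg)$. Likewise, for $g$ defined on an interval $I$,
$$\int_{\min I}^t(g-\Gamma g)=\inf_z\int_I\big(\epsilon_t(g-z)\big)_+ .\tag{B.4}$$

**Lemma B.1** *There is $c_0>0$ such that the following holds with $\vartheta=n^{-c_0}\nu\Lambda$. Let $I$ be $I_1$ or $I_3$, and let $\hat g=g+\xi+O_P(n^{-1/2})$ uniformly on $I$. Suppose that $g$ is independent of $\xi$ and $\|g-q\|=O_P(r)$. Then for $g_0\in\{q,q_1\}$, uniformly in $t\in I$,*
$$\Big|\int_{\min I}^t(\hat g-\Gamma\hat g)-D_t(g_0,\sigma_n)\Big|\le\int_{J_t\cap I}|g-g_0|+O_P(\vartheta).$$
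*Moreover $\int_J\xi=O_P(\vartheta)$, uniformly in $t$ and $J\subset J_t\cap I$.*

**Proof.** Replacing $N$ by $N^\circ$ in (B.3) costs $O(n^{-2})$. With probability tending to one, the infima in (B.3) for $g_0$ and in (B.4) for $\hat g$ are then attained within $2C_1\bar r$ of $q(t)$. For such $z$, both integrands vanish outside $J_t$. The set $J_t\setminus I$ contributes $O(h\bar r)$. Replacing $\hat g$ by $g+\xi$ costs $O_P(n^{-1/2}\Lambda\log n)$.

Condition on $g$ and consider $\int_J(\pm(g+\xi-z))_+$ with $|J|\le C\Lambda\log n$. It depends on $O(n\Lambda\log n)$ of the $U_i$, and changing one of them changes it by at most $C/n$. Apply the bounded differences inequality on a grid of mesh $1/n$ for $z$ and the endpoints of $J$. The integral then differs from its expectation by $O_P((\Lambda/n)^{1/2}\log n)$, uniformly in $J$ and bounded $z$. Subtracting the versions with the two signs gives the same bound for $\int_J\xi$.

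For a sum of independent centered variables bounded by $M$, the Wasserstein-1 distance to the centered normal law with the same variance is at most $CM$ [the $L^1$ Berry–Esseen bound, Chen et al. (2011), Chapter 4]. The summands of $\xi(x)$ are bounded by $C\nu^2$. By (A.2), (A.3) and (A.6), its standard deviation is $\sigma_n(x)+O(\nu\sqrt{h+d})$. Replacing $\xi(x)$ by $\sigma_n(x)N$ in the expectation therefore costs $O(\nu(\nu+\sqrt{h+d})\Lambda\log n)$.

Since $\Lambda\ge\sqrt h$, all these errors are $O_P(\vartheta)$ for small $c_0$. Finally, replacing $g$ by $g_0$ costs at most $\int_{J_t\cap I}|g-g_0|$. □

**Proof of Theorem 3.1.**

*The original sample.* By (A.8), Lemma B.1 applies with $g=g_0=q$. It gives
$$\int_h^t(\hat q-\hat q_I)=\int_0^t(q-q_1)+O_P(\vartheta).\tag{B.5}$$

*The bootstrap sample.* Together with the bound for $\int_J\xi$, (B.5) shows that $\int_J(\hat q_I-q_1)=O_P(\vartheta)$ uniformly in $J\subset J_t\cap I_1$. On $J_t\cap I_1$ the monotone functions $q$, $q_1$ and $\hat q_I$ have total variation $O_P(\bar r)$. Cut this interval into $M=\lceil\log^3n\rceil$ equal parts, and on each part use $\int_J|u|\le|\int_Ju|+|J|\operatorname{osc}_Ju$. Uniformly in $t$,
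$$\int_{J_t\cap I_1}|\hat q_I-q_1|=O_P\big(M\vartheta+\bar r\Lambda\log n/M\big)=o_P(\nu\Lambda).$$

Put $u=\hat q_I-q$ and $g=q+Au$. Then $|g(x)-\hat q_I(x)|\le C\operatorname{osc}_{[x-h,x+h]}u$. Integrate this over $J_t\cap I_3$. Within $h$ of the endpoints use $\|u\|=O_P(r)$, and elsewhere use the bound on the total variation. The result is $O_P(h\bar r)=o_P(\nu\Lambda)$. By (A.8), Lemma B.1 applies to $\hat q^*$ with this $g$ and $g_0=q_1$. Hence
$$\int_{3h}^t(\hat q^*-\Gamma\hat q^*)=\int_0^t(Tq-T^2q)+o_P(\nu\Lambda).\tag{B.6}$$

*The processes.* Both $w$ and $1/w$ are Lipschitz. Integration by parts therefore gives, for integrable $v$,
$$\sup_t\Big|\int_{t_0}^tvw\Big|\asymp\sup_t\Big|\int_{t_0}^tv\Big|.\tag{B.7}$$
Truncating $N$ as in (B.1) shows that $\Delta_n$ and $\Delta_n^*$ vary by $O(\sqrt n\,h\bar r)=o(1)$ on intervals of length $4h$. Now apply (A.10) with the tame functions $\Gamma\hat q-\hat q$ and $\Gamma\hat q^*-\hat q^*$. By (B.5)–(B.7), both expansions follow. We also obtain, for later use,
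$$\begin{gathered}K_n=\|\mathbb S_n-f\Delta_n\|+o_P(1+\lambda_n),\qquad K_n^*=\|\mathbb S_n^*-f\Delta_n^*\|+o_P(1+\lambda_n),\\ \mu_n^*=\|f\|\,\|\Delta_n^*\|+o_P(1+\lambda_n).\end{gathered}\tag{B.8}$$

*The order of the drifts.* For nondecreasing $g$ let $\ell(g)=\sup_z\operatorname{Leb}\{z\le g\le z+\nu\}$, so that $\ell(q)=\ell_n$. Summing over strips of height $\nu$ gives
$$\sup_z\int_0^1\exp\Big(-\frac{(g(x)-z)^2}{C\nu^2}\Big)dx\le C'\ell(g).\tag{B.9}$$
Taking $z=g(t)$ in (B.3) thus yields $D_t(g,\sigma_n)\le C\nu\ell(g)$.

Conversely, let $t$ be the midpoint of an interval of length at least $\ell(g)/2$ on which $g$ varies by at most $\nu$. For every $z$ we have $\epsilon_t(g-z)\ge-\nu$ on one half of this interval. There the integrand in (B.3) is at least $\nu/C$. Hence $\sup_tD_t(g,\sigma_n)\asymp\nu\ell(g)$.

Finally, $\ell(Tq)=\sup_zP(z\le q(V)+\sigma_n(V)N\le z+\nu)$. This is at most $C\ell_n$ by (B.9). Restricting $V$ to an interval that attains $\ell_n$ shows that it is at least $\ell_n/C$. Also $\ell(q_1)=\ell(Tq)+O(n^{-2})\asymp\ell_n$, because $\ell_n\ge\nu/C$. By (B.7), $\|\Delta_n\|\asymp\|\Delta_n^*\|\asymp\sqrt n\,\nu\ell_n=\lambda_n$. □

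**Proof of Corollary 3.2.** If $\lambda_n\to0$, Theorem 3.1 gives (ii) and (iii), because $\mathbb S_n$ and $\mathbb S_n^*$ are $o_P(1)$ for $t\notin I_4$. The norm of the nondegenerate tight centered Gaussian process $S$ has a continuous distribution function, so the rejection probability tends to $\alpha$.

If (ii) holds, then $\sup_t|S_{n,I}(t,0)|=o_P(1)$. Since $\mathbb S_n(\cdot,0)=0$, Theorem 3.1 gives $\lambda_n=o(1+\lambda_n)$, which is (i). The same argument applies to (iii). □

**Proof of Theorem 3.4.** (a) Let $q=q_0$ on adjacent intervals $J_1=(x_1,x_2]$ and $J_2=(x_2,x_3]$, where $0<x_1<x_2<x_3<1$. Put
$$B_j(z)=n^{-1/2}\sum_{X_i\in J_j}\big(1\{Y_i\le z\}-\tau\big).$$
Suppose that $S_n[\tilde q]$ converges weakly to $S$. Then $\sup_t|S_n[\tilde q](t,0)|=o_P(1)$, and $\hat F(0)=\tau+o_P(n^{-1/2})$ by (A.9). Let $z=\tilde q(x_2)$. Since $\tilde q\le z$ on $J_1$ and $\tilde q\ge z$ on $J_2$, it follows that $B_1(z)\ge-o_P(1)$ and $B_2(z)\le o_P(1)$.

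Both $B_j$ are nondecreasing, and either $z\le q_0$ or $z\ge q_0$. Hence $P(B_1(q_0)\le-1,\ B_2(q_0)\ge1)\to0$. This is impossible, because $B_1(q_0)$ and $B_2(q_0)$ converge jointly to independent nondegenerate normal variables.

(b) We treat both samples at once in the notation of Proposition A.3. In both, $\bar q$ is nondecreasing. By (A.10) and (B.7), it suffices to show that the primitive of $\hat q-\Pi\hat q$ is uniformly $o_P(n^{-1/2})$.

This primitive is the gap between the primitive of $\hat q$ and its convex minorant. Let $(x_1,x_2)$ be a maximal interval on which the gap is positive. There $\Pi\hat q$ equals the average of $\hat q$. Since $\|\Pi\hat q-q\|=O_P(r)$ and $q$ is strictly increasing, $x_2-x_1=o_P(1)$ uniformly over these intervals.

Write $\hat q=\bar q+s\rho$. The nondecreasing function $\bar q$ minus its average over $(x_1,x_2)$ has a nonpositive integral over $(x_1,t)$. So the gap is at most $2\sup_{J\subset[x_1,x_2]}|\int_Js\rho|$. This is $o_P(n^{-1/2})$ by (A.12), asymptotic equicontinuity and integration by parts. □

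## Appendix C. Proofs for Section 4

Under (F1) sorting acts only locally, so the noise level and the weight can be frozen.

**Lemma C.1** *Assume (F1) or (F2). Uniformly in $t$, with the constant $\varsigma=\sigma_n(t)$,*
$$\Delta_n(t)=\sqrt n\,w(t)D_t(q,\varsigma)+o(1+\lambda_n),$$
$$\Delta_n^*(t)=\sqrt n\,w(t)\big\{D_t(q,\sqrt2\varsigma)-D_t(q,\varsigma)\big\}+o(1+\lambda_n).$$
*Consequently*
$$\|\Delta_n-\Delta_n^*\|\le\sqrt2\,\|\Delta_n^*\|+o(1+\lambda_n).\tag{C.1}$$

**Proof.** Under (F2), $T^2q$ is the quantile function of $q(V)+\sqrt2\varsigma N$, and the two formulas hold without remainder.

Assume (F1). For each $\eta>0$ we have $|J_t|\le\operatorname{Leb}\{q'\le\eta\}+C\bar r/\eta$, so $\sup_t|J_t|\to0$. Write $\Xi\approx\Xi'$ if $E(z-\Xi)_+-E(z-\Xi')_+=o(\nu\Lambda)$, uniformly in $t$ and $|z-q(t)|\le3C_1\bar r$.

Let $g\in\{q,q_1\}$, and let $a$ be a function such that $a/\nu$ is Lipschitz, bounded and bounded away from zero, uniformly in $n$. Then
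$$g(V)+a(V)N\approx g(V)+a(t)N .\tag{C.2}$$
Indeed, the derivative of $E(u-aN)_+$ with respect to $a$ is $\varphi(u/a)$, where $\varphi$ is the standard normal density. By (B.9) the set $J_t$ contributes $O(\nu\ell_n|J_t|)$ to the difference. Outside $J_t$ we have $|g-z|\ge\bar r$, and the contribution is $O(n^{-2})$.

By (C.2), $q(V)+\sigma_n(V)N\approx q(V)+\varsigma N$. By (B.1) and two applications of (C.2),
$$Tq(V)+\sigma_n(V)N\ \approx\ Tq(V)+\varsigma N\ \overset{d}{=}\ q(V)+\big(\sigma_n^2(V)+\varsigma^2\big)^{1/2}N\ \approx\ q(V)+\sqrt2\varsigma N .$$
Each of these variables is within $O(n^{-2})$ in $L^1$ of one that differs from $q(V)$ by at most $2C_1\bar r$. In (B.2) we may therefore restrict to $|z-q(t)|\le3C_1\bar r$, at a cost $O(n^{-2})$. This gives
$$\int_0^t(q-Tq)=D_t(q,\varsigma)+o(\nu\Lambda),\qquad\int_0^t(q-T^2q)=D_t(q,\sqrt2\varsigma)+o(\nu\Lambda).$$

To insert the weight, note that for $g\in\{q,q_1\}$,
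$$\int_0^t(g-Tg)w=w(t)D_t(g,\sigma_n)-\int_0^tw'(x)D_x(g,\sigma_n)\,dx .$$
Fix $\eta>0$. If $q'(x)>\eta$, then $|J_x|=O(\bar r)$, and the choice $z=q(x)$ in (B.3) gives $D_x(g,\sigma_n)=O(\bar r^2)=o(n^{-1/2})$. The other $x$ contribute at most $C\nu\ell_n\operatorname{Leb}\{q'\le\eta\}$. By (F1) the last integral is $o(\nu\Lambda)$, and the two formulas follow.

It remains to prove (C.1). For constant $\varsigma$, the integral in (B.3) is jointly convex in $(z,\varsigma)$. Hence $\varsigma\mapsto D_t(q,\varsigma)$ is convex. It is nonnegative, and it vanishes at zero because $q$ is nondecreasing. Thus $D_t(q,\sqrt2\varsigma)\ge\sqrt2D_t(q,\varsigma)$, that is,
$$0\le D_t(q,\varsigma)\le(1+\sqrt2)\big\{D_t(q,\sqrt2\varsigma)-D_t(q,\varsigma)\big\}.$$
Since $0\le a\le(1+\sqrt2)a^*$ implies $|a-a^*|\le\sqrt2a^*$, we obtain (C.1). □

By (B.8), along any subsequence with $\lambda_n\to\infty$,
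$$\frac{K_n}{k_n^*}=\frac{\|\Delta_n\|}{\|\Delta_n^*\|}+o_P(1),\qquad\frac{\mu_n^*}{k_n^*}\xrightarrow{P}1 .\tag{C.3}$$

**Proof of Theorem 4.1.** Part (b) follows from (4.1) and (C.3), since $\lambda_n=h^{-1/2}$.

For the other parts put $P_v(z)=E(z-q(V)-\sqrt vN)_+$, and let $p_v$ be the density of $q(V)+\sqrt vN$. Convex conjugation reverses order and turns adding a constant into subtracting it. Together with the heat equation $\partial_vP_v=p_v/2$, this gives for $0\le u<v$
$$\sup_t\big\{D_t(q,\sqrt v)-D_t(q,\sqrt u)\big\}=\sup_z\big\{P_v(z)-P_u(z)\big\}=\frac12\sup_z\int_u^vp_{v'}(z)\,dv' .\tag{C.4}$$

(a) Here (F1) holds, and $\lambda_n\to\infty$ by (3.1). For $|t-1/2|\ge\eta$, the leading terms in Lemma C.1 are $o(1)$, as in its proof. For $|t-1/2|\le\eta$, replacing $w(t)$ and $\sigma_n(t)$ by their values at $1/2$ costs $O(\eta\lambda_n)$, by (B.9). Letting $\eta\downarrow0$, we may use the constant weight $w(1/2)$ and the constant variance $v=\sigma_n^2(1/2)$.

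The law of $q(V)$ is symmetric and unimodal. A convolution of symmetric unimodal laws is again of this kind, so every $p_{v'}$ is maximal at zero. The suprema over $z$ in (C.4) are therefore attained at $z=0$. With $\Psi(u)=E(N-u)_+$, as $v\to0$,
$$P_v(0)-P_0(0)=\sqrt v\int_0^1\Psi\Big(\frac{|x-1/2|^k}{\sqrt v}\Big)dx\ \sim\ v^{(k+1)/(2k)}\int_{\mathbb R}\Psi(|u|^k)\,du .$$
Hence $\|\Delta_n^*\|/\|\Delta_n\|\to2^{(k+1)/(2k)}-1$, and (C.3) proves the claim.

(c) Put $\Theta_v=P_v-P_0\ge0$ and $M(v)=\|\Theta_v\|$, a continuous nondecreasing function of $v$. With $\varphi_v$ the $N(0,v)$ density, $P_{2v}-P_v=\varphi_v*\Theta_v$. Let $v_n=\sigma_n^2$. By (C.4),
$$\|\Delta_n\|=\sqrt n\,wM(v_n),\qquad\|\Delta_n^*\|=\sqrt n\,w\,\|\varphi_{v_n}*\Theta_{v_n}\| .$$
In particular $\lambda_n\asymp v_n^{-\theta}M(v_n)$ with $\theta=1/(2-2\beta)$. By (BW), $\beta<1/5$, so $\theta<1$.

Let $u_j$ maximize $v^{-\theta}M(v)$ over $[1/j,1]$. Since $(\lambda_n)$ is unbounded, the maxima tend to infinity and $u_j\to0$. Choose $n(j)$ with $v_{n(j)}\ge u_j$ and $v_{n(j)}/u_j\to1$. Along $v=v_{n(j)}$ we then have $\lambda_{n(j)}\to\infty$ and
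$$M(2v)\le(2v/u_j)^\theta M(u_j)\le(2^\theta+o(1))M(v).\tag{C.5}$$

Suppose that $\varphi_v*\Theta_v(z_j)/M(v)\to1$ along a further subsequence, for some points $z_j$. The functions $u\mapsto\Theta_v(z_j+\sqrt v\,u)/M(v)$ take values in $[0,1]$, so they tend to one in measure on bounded sets. Hence also $\varphi_{2v}*\Theta_v(z_j)/M(v)\to1$. Since $\Theta_{2v}=\Theta_v+\varphi_v*\Theta_v$, it follows that
$$M(2v)\ge\varphi_v*\Theta_{2v}(z_j)=(2-o(1))M(v).$$
This contradicts (C.5). Thus $\liminf_j\|\Delta_{n(j)}\|/\|\Delta^*_{n(j)}\|>1$, and (C.3) completes the proof. □

**Proof of Theorem 4.2.** Put $\mu_n=\|f\|\,\|\Delta_n^*\|\asymp\lambda_n$ and $R_n=\|\mathbb S_n-f\Delta_n^*\|$. By (B.8) and (C.1),
$$K_n\le R_n+\sqrt2\mu_n+o_P(1+\lambda_n).$$
Fix $\alpha'\in(\alpha,1/2)$, and let $\bar k_n$ be the $(1-\alpha')$-quantile of $R_n$ given the design. The variable $\|\mathbb S_n^*-f\Delta_n^*\|$ has the same law as $R_n$ and is independent of the responses. So (B.8) gives $k_n^*\ge\bar k_n-o_P(1+\lambda_n)$. On the event $\{R_n\le\bar k_n\}$, which has probability at least $1-\alpha'$, we obtain
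$$K_n\le k_n^*+\sqrt2\mu_n+o_P(1+\lambda_n).\tag{C.6}$$

*The first test.* Evaluate $\mathbb S_n-f\Delta_n^*$ at a point where $|f\Delta_n^*|$ is maximal. All subsequential limits of $\mathbb S_n$ at these points are centered normal. Hence $P(R_n\ge\mu_n-\eta)\ge1/2-o(1)$ for every $\eta>0$, and $\bar k_n\ge\mu_n-o(1)$.

Next evaluate at $(t,y)=(1/2,2)$, where $S$ has positive variance. For small $\eta$ and large $n$ we get $P(R_n\le\eta)<1/2$. So $\liminf\bar k_n>0$.

Together these bounds give $1+\lambda_n=O(\bar k_n)$. The right side of (C.6) is therefore at most $(1+\sqrt2+o_P(1))k_n^*$. Letting $\alpha'\downarrow\alpha$ proves the first bound.

*The second test.* By passing to subsequences we may assume that $\lambda_n$ tends to zero or is bounded away from zero. In the first case $\mu_n^*=o_P(1)$, and the rejection probability tends to $\alpha$ as in Corollary 3.2. In the second case the right side of (C.6) equals $k_n^*+(\sqrt2+o_P(1))\mu_n^*$. Since $c-1>\sqrt2$, the bound follows.

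*The converse.* Choose an odd $k\ge2p+1$ for which the limit in Theorem 4.1(a) exceeds $c$, and apply (C.3). □

**Proof of Theorem 4.3.** The drifts do not change when a constant is added to $q$, so let $q=0$. Let $Q_1$ be the quantile function of $(1+V)N$, and $Q_2$ that of $Q_1(V)+(1+V)N$. Both are continuous and strictly increasing on $(0,1)$, both have integral zero, and $Q_1(1-x)=-Q_1(x)$. Pairing $x$ with $1-x$ gives
$$P\big(Q_1(V)+(1+V)N\le0\big)=\int_0^{1/2}\Big\{\Phi\Big(\frac{|Q_1(x)|}{1+x}\Big)+\Phi\Big(-\frac{|Q_1(x)|}{2-x}\Big)\Big\}dx>\frac12 .$$
So $Q_2(1/2)<0=Q_1(1/2)$. The continuous function $Q_2-Q_1$ has integral zero and thus vanishes at some $x_0\in(0,1)$. Necessarily $x_0\ne1/2$, and so $Q_1(x_0)\ne0$.

For small $\eta>0$, let $w_\eta$ be $\eta$ plus a smooth probability density supported within $\eta$ of $x_0$. Choose
$$s(x)=(1+x)^2w_\eta(x),\qquad f_X(x)\propto(1+x)^2w_\eta(x)^2 .$$
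Then $\sigma_n(x)$ is proportional to $1+x$ and $w$ is proportional to $w_\eta$. Hence $Tq$ and $T^2q$ are the same multiple of $Q_1$ and $Q_2$, respectively. For every $n$,
$$\frac{\|\Delta_n\|}{\|\Delta_n^*\|}\ \ge\ \frac{\big|\int_0^1Q_1w_\eta\big|}{\int_0^1|Q_2-Q_1|\,w_\eta}.$$
As $\eta\downarrow0$, the numerator tends to $|Q_1(x_0)|>0$ and the denominator tends to zero. Fix $\eta$ so that the ratio exceeds $c$. Since $\lambda_n=h^{-1/2}\to\infty$, the assertion follows from (C.3). □
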